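\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\g}{\mathbf g}
\newcommand{\e}{\mathbf e}
\newcommand{\uu}{\mathbf u}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Asymptotically Sharp Worst-Case Bounds for $\ell_1$-Regularized Sparse Rank-$1$ Approximation to Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large an objective value can be guaranteed, in terms of the Frobenius norm, in $\ell_1$-regularized sparse rank-1 approximation. Consider $n\times\cdots\times n$ tensors of fixed order $d\ge3$ with root mean square entry $\sigma$, and a common regularization parameter $t\sigma$. If $t\to\infty$ and $t^2\le 2\ln n-10\ln\ln n$, the smallest possible optimal value is $(1+o(1))(8/\pi)^{1/4}\sigma\sqrt n\,t^{-3/2}e^{-t^2/4}$. A randomized algorithm reaches this value on every tensor in expected linear time, and Gaussian tensors show that no algorithm can guarantee more. The worst-case value changes sign at $t=(1+o(1))\sqrt{2\ln n}$. For $n\geq3$ and parameters below $1/\sqrt n$, we also find the exact worst-case ratios of the two algorithms of Mao and Yang. As the parameters approach $1/\sqrt n$, the cheaper algorithm has the better ratio, by a polynomial factor.
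\end{abstract}

\section{Introduction}

Sparse rank-1 approximation summarizes a data tensor by an outer product of sparse vectors. It is a basic step in sparse higher-order PCA \cite{allen} and sparse tensor decomposition \cite{sun}. In the $\ell_1$-regularized formulation, one maximizes the \emph{fit} $\ip{\A}{\x_1\circ\cdots\circ\x_d}$ minus the penalty $\sum_j\omega_j\|\x_j\|_1$ over unit vectors.

Building on multilinear relaxation \cite{he,my0}, Mao and Yang \cite{my} gave two approximation algorithms for this problem. Algorithm V1 uses SVDs, and Algorithm V2 runs in linear time. For $n\times\cdots\times n$ tensors and $\omega_j<1/\sqrt n$, they proved that the respective fits are at least
\begin{equation}\label{eq:old}
\frac{\prod_{j}(1-\omega_j\sqrt n+\omega_j)}{n^{(d-2)/2}}\,\lambda_{\max}(A_1)
\quad\text{and}\quad
\frac{\prod_{j}(1-\omega_j\sqrt n+\omega_j)}{n^{(d-1)/2}}\,\|\A\|_F,
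\end{equation}
where $A_1$ is the mode-1 unfolding. Without regularization, the limit of Frobenius norm bounds is the best rank-1 approximation ratio \cite{qi}. It equals $n^{-(d-1)/2}$ up to a factor between $1$ and $10\sqrt{d\ln d}$ \cite{lnsu,kt}. We know of no corresponding result for the regularized objective. The bounds \eqref{eq:old} leave out the penalty, and the elementary bound \eqref{eq:fiber} below is positive only when the parameter is smaller than the root mean square entry $\sigma$.

This paper supplies such a result. Fix $d\ge3$, let all parameters equal $t\sigma$, and let $\sigma V(t)$ be the smallest optimal value among $n\times\cdots\times n$ tensors with a given $\sigma$. Theorem \ref{th:main} shows that
\begin{equation}\label{eq:main}
V(t)=(1+o(1))\,(8/\pi)^{1/4}\sqrt n\;t^{-3/2}e^{-t^2/4}
\end{equation}
when $t\to\infty$ and $t^2\le2\ln n-10\ln\ln n$. The leading term does not depend on $d$. The lower bound comes from an algorithm with expected linear running time. The upper bound concerns the optimum itself, so it limits every algorithm. For bounded $t$ we determine $V(t)$ only up to a factor $d+o(1)$. Theorem \ref{th:threshold} shows that $V$ changes sign at $t^2=2\ln n-\Theta(\ln\ln n)$. Thus the universal threshold $\sigma\sqrt{2\ln n}$, which Donoho and Johnstone \cite{dj} designed to remove Gaussian noise, is asymptotically the smallest parameter that can remove \emph{any} tensor. Finally, Theorem \ref{th:exact} replaces both coefficients in \eqref{eq:old} by the best possible ones, for $n\ge3$ and all $\omega_j<1/\sqrt n$.

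Several ingredients are known. Our algorithm rests on the principle that a random projection of a point set has at least Gaussian-like tails; see \cite{df,klartag}. The upper bound starts from the Gaussian comparison of Chevet and Gordon \cite{gordon}, with the soft-thresholding estimate of Gaussian widths used in compressed sensing \cite{crpw}. That argument loses a factor $d$. The main work is to remove this factor, by proving that at most one mode can gain substantially from the noise. For this we use a decomposition into level sets, a familiar device for random tensors \cite{bv}, in a form that keeps the leading constant.

Sect.~\ref{sec:model} sets up the model. Sect.~\ref{sec:alg} contains the algorithm and the matching bounds, Sect.~\ref{sec:ex} gives the extremal examples for V1 and V2, and Sect.~\ref{sec:con} concludes.

{\bf Notation.} We follow \cite{my}. The $i$-th entry of $\x$ is $\x(i)$, $\|\cdot\|$ is the Euclidean norm, $\e_i$ is a standard basis vector, and $\e$ is the all-one vector. We abbreviate $\ip{\A}{\x_1\circ\cdots\circ\x_d}$ to $\A\x_1\cdots\x_d$; its maximum over unit vectors is $\|\A\|_2$. The largest singular value is $\lambda_{\max}$, and $a_+=\max\{a,0\}$. The tensor $\G$ and the vector $\g$ have independent standard normal entries, with density $\varphi$.

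\section{The $\ell_1$-Regularized Model and Its Worst-Case Value}\label{sec:model}

Let $\A\in\R^{n_1\times\cdots\times n_d}$ be nonzero, with $d\ge2$ and $n:=n_1\ge n_2\ge\cdots\ge n_d$. Put $\sigma(\A):=\|\A\|_F/\sqrt{n_1\cdots n_d}$. With a common parameter $\omega\ge0$, the model of \cite{my} is
\begin{equation}\label{eq:model}
v(\A,\omega):=\max_{\|\x_1\|=\cdots=\|\x_d\|=1}F(\x),\qquad
F(\x):=\A\x_1\cdots\x_d-\omega\sum_{j=1}^d\|\x_j\|_1 .
\end{equation}
Allen's model \cite{allen} has unit balls in place of the spheres. For $c_j\in[0,1]$ we have $F(c_1\x_1,\ldots,c_d\x_d)\le c_1\cdots c_dF(\x)$, so
\begin{equation}\label{eq:ball}
\max_{\|\x_1\|,\ldots,\|\x_d\|\le1}F(\x)=v(\A,\omega)_+ .
\end{equation}
Hence zero solves Allen's model exactly when $\omega$ is at least
\[
\omega^*(\A):=\max_{\|\x_1\|=\cdots=\|\x_d\|=1}\frac{\A\x_1\cdots\x_d}{\sum_j\|\x_j\|_1}.
\]
Our objects of study are
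\[
V(t):=\min_{\sigma(\A)=1}v(\A,t),\qquad \tau:=\min_{\sigma(\A)=1}\omega^*(\A).
\]
By homogeneity, $\sigma V(\omega/\sigma)$ is the best lower bound on \eqref{eq:model} that depends on $\A$ only through its size and Frobenius norm. Also, $V(t)>0$ if and only if $t<\tau$.

Let $S(\mathbf a,\omega)$ be the vector with entries ${\rm sgn}(\mathbf a(i))(|\mathbf a(i)|-\omega)_+$. When it is nonzero, let $N(\mathbf a,\omega):=S(\mathbf a,\omega)/\|S(\mathbf a,\omega)\|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:soft}
\ip{\mathbf a}{\x}-\omega\|\x\|_1\le\|S(\mathbf a,\omega)\|\,\|\x\|\quad\text{for all }\x,
\end{equation}
with equality at $\x=N(\mathbf a,\omega)$. Some mode-1 fiber $\mathbf a$ has $\|\mathbf a\|\ge\sigma\sqrt n$, and $\|S(\mathbf a,\omega)\|\ge\|\mathbf a\|-\omega\sqrt n$; cf.\ \cite[Lemma 3.2]{my}. This gives the benchmark
\begin{equation}\label{eq:fiber}
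V(t)\ge(1-t)\sqrt n-(d-1)t,\qquad 0\le t<1.
\end{equation}
The right replacement for $(1-t)\sqrt n$ turns out to be $f(t):=\sqrt{n\psi(t)}$, where
\begin{equation}\label{eq:psi}
\psi(t):=\int_\R(|u|-t)_+^2\varphi(u)\,du=2\varphi(t)\int_0^\infty u^2e^{-tu-u^2/2}\,du .
\end{equation}
If $\g$ has at most $n$ entries, then $\E\|S(\g,t)\|\le f(t)$. Substituting $u/t$ for $u$ in the last integral shows that, as $t\to\infty$ with $\lambda\in\R$ fixed,
\begin{equation}\label{eq:asym}
\psi(t)=(1+o(1))\sqrt{8/\pi}\;t^{-3}e^{-t^2/2},\qquad
\frac{f(t+\lambda/t)}{f(t)}\to e^{-\lambda/2}.
\end{equation}

\section{An Approximation Algorithm and Matching Bounds}\label{sec:alg}

If all entries of $\A$ have modulus $\sigma$, thresholding at $\omega\geq\sigma$ erases every fiber. A random combination of a few fibers, however, has on average almost as much energy above the threshold as a Gaussian vector, or more. The next lemma makes this precise.

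\begin{lemma}\label{lem:proj}
Let $m\ge4$ and $t\ge0$, let $W\in\R^{n\times m}$ satisfy $\|W\|_F^2=nm$, and let $\uu$ be uniform on the unit sphere of $\R^m$. Then
\[
\E\|S(W\uu,t)\|^2\ge\Big(1-\frac{(t+2)^4}{m}\Big)f(t)^2 .
\]
\end{lemma}
\begin{proof}
Let $mr_i$ be the squared norm of the $i$-th row, so that the $r_i$ have mean $1$. By rotational invariance, $(W\uu)(i)$ is distributed as $\sqrt{r_i}\,\eta$, where $\eta=\sqrt m\,\uu(1)$. The function $r\mapsto(\sqrt r|\eta|-t)_+^2$ is convex, since its derivative $(\eta^2-t|\eta|/\sqrt r)_+$ is nondecreasing. Jensen's inequality gives
\[
\E\|S(W\uu,t)\|^2\ge n\,\E(|\eta|-t)_+^2 .
\]

The density of $\eta$ is $p(u)=c_m(1-u^2/m)_+^{(m-3)/2}$. Integrating the bound $p(u)\le c_me^{-(1-3/m)u^2/2}$ gives $\sqrt{2\pi}\,c_m\ge\sqrt{1-3/m}\ge1-3/m$. For $u^2\le m$,
\[
e^{u^2/2}\Big(1-\frac{u^2}m\Big)^{(m-3)/2}
\ge\Big[e^{u^2/m}\Big(1-\frac{u^2}m\Big)\Big]^{m/2}
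\ge\Big(1-\frac{u^4}{m^2}\Big)^{m/2}\ge1-\frac{u^4}{2m}.
\]
The last expression is negative for $u^2>m$. Therefore $p(u)\ge\varphi(u)(1-3/m-u^4/(2m))$ for all $u$. By \eqref{eq:psi},
\[
\E(|\eta|-t)_+^2\ge\psi(t)\Big(1-\frac3m-\frac{\E(t+U)^4}{2m}\Big),
\]
where $U>0$ has density proportional to $u^2e^{-tu-u^2/2}$. Since $e^{-tu}$ is nonincreasing in $u$, $\E U^4$ is at most its value $15$ at $t=0$. Minkowski's inequality gives $\E(t+U)^4\le(t+2)^4$. Finally, $3\le(t+2)^4/2$.
\end{proof}

The algorithm takes an accuracy $0<\varepsilon\le1/4$. It uses $\sigma=\sigma(\A)$, $t=\omega/\sigma$ and $m=\lceil(t+2)^4/\varepsilon\rceil$, and it requires $m\le n_2$.

\medskip
\noindent\fbox{\begin{minipage}{0.95\textwidth}\small
\[
{\rm Algorithm}~(\x_1,\ldots,\x_d)={\rm mix\_and\_threshold}(\A,\omega,\varepsilon)\tag{V3}
\]
1. Find a slice $\A(:,:,i_3,\ldots,i_d)$ of largest Frobenius norm. Let $W\in\R^{n\times m}$ consist of its $m$ longest columns.

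2. Draw uniform unit vectors $\uu\in\R^m$ until $\|S(W\uu,\omega)\|\ge\sqrt{1-2\varepsilon}\,\sigma f(t)$.

3. Set $\x_1=N(W\uu,\omega)$. Let $\x_2$ equal $\uu$ on the selected columns and zero elsewhere. Set $\x_j=\e_{i_j}$ for $j\ge3$.

4. Return $(\x_1,\ldots,\x_d)$.
\end{minipage}}
\medskip

Unlike V1 and V2, this algorithm does not normalize a vector before thresholding it. Its output therefore responds to the scale of $\A$, as the solution of \eqref{eq:model} does.

\subsection{Lower bound analysis}

\begin{theorem}\label{th:lower}
If $m\le n_2$, the output of Algorithm V3 satisfies
\[
F(\x)\ge\sigma\Big(\sqrt{1-2\varepsilon}\,f(t)-t(\sqrt m+d-2)\Big).
\]
The expected number of operations is $O\big(n_1\cdots n_d+n^2m^2/(\varepsilon f(t)^2)\big)$, counting a normal sample or an evaluation of $\psi$ as one operation.
\end{theorem}
\begin{proof}
Scale so that $\sigma=1$, and write $f=f(t)$. Equality in \eqref{eq:soft} gives $F(\x)=\|S(W\uu,t)\|-t(\|\uu\|_1+d-2)$, which proves the bound.

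By averaging, $\|W\|_F^2\ge nm$. Shrinking $W$ can only lower the success probability $\pi_0$ of a draw, so assume $\|W\|_F^2=nm$. Then $Q:=\|S(W\uu,t)\|^2\le nm$, and Lemma \ref{lem:proj} yields
\[
(1-\varepsilon)f^2\le\E Q\le(1-2\varepsilon)f^2+nm\,\pi_0 .
\]
Thus the expected number of draws is at most $nm/(\varepsilon f^2)$. Each draw costs $O(nm)$, and Step 1 takes linear time.
\end{proof}

\subsection{Upper bound analysis}

In this subsection $F$ is the objective \eqref{eq:model} with $\A=\G$ and $\omega=t$. Appending Gaussian entries can only increase $v(\G,t)$, so to bound it we may assume that all $n_j=n$.

We use two standard facts. The first is the Sudakov--Fernique inequality with equal means (\cite{vitale}; see \cite[Theorem 1.2]{chatterjee}). If Gaussian vectors $(X_i)$ and $(X'_i)$ satisfy $\E X_i=\E X'_i$ and ${\rm Var}(X_i-X_k)\le{\rm Var}(X'_i-X'_k)$ for all $i,k$, then $\E\max X_i\le\E\max X'_i$. It extends to the continuous processes below by taking finite subsets. The second is that, for 1-Lipschitz functions $X_1,\ldots,X_k$ of a standard Gaussian vector,
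\begin{equation}\label{eq:conc}
\E\max_iX_i\le\max_i\E X_i+\sqrt{2\ln k};
\end{equation}
see \cite[Theorem 5.5 and Sect.~2.5]{blm}. For a nonempty set $K$ of unit vectors, put
\[
w(K):=\E\sup_{\x\in K}\big(\ip{\g}{\x}-t\|\x\|_1\big).
\]
By \eqref{eq:soft}, $w(K)\le f(t)$.

\begin{lemma}\label{lem:comp}
For nonempty sets $K_1,\ldots,K_d$ of unit vectors, we have $\E\sup_{K_1\times\cdots\times K_d}F\le\sum_jw(K_j)$. Moreover, $\E\,v(\G,t)_+\le d\,f(t)$.
\end{lemma}
\begin{proof}
Compare $F$ with $F'(\x)=\sum_j(\ip{\g_j}{\x_j}-t\|\x_j\|_1)$, where the $\g_j$ are independent copies of $\g$. The means agree. For feasible $\x,\y$ and $q_j=\ip{\x_j}{\y_j}$, the increments of $F$ and $F'$ have variances $2(1-\prod_jq_j)$ and $2\sum_j(1-q_j)$. The first is at most the second, by induction from $1-ab\le(1-a)+(1-b)$ for $a,b\in[-1,1]$. This proves the first claim.

For the second, add the point $\mathbf 0$ to the index set. This is allowed because ${\rm Var}\,F(\x)=1\le d={\rm Var}\,F'(\x)$. Then use $F'\le\sum_j\|S(\g_j,t)\|$.
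\end{proof}

Lemma \ref{lem:comp} allows each of the $d$ modes to gain $f(t)$. We show next that two factors which both carry mass on small entries cause a much larger loss. The loss is measured by
\[
\Delta(\y,\z):=\sum_{i,k:\ \y(i)\z(k)\ne0}\frac{\y(i)^2\,\z(k)^2}{\max\{|\y(i)|,|\z(k)|\}} .
\]

\begin{lemma}\label{lem:grid}
Let $\rho,\gamma>0$ with $\rho^2\le\gamma^2n$. Put $h=\gamma^2/\rho$ and $b=\sqrt{2\ln(2e^3\gamma^2n/\rho^2)}$. There is a random variable $Z\ge0$ with $\E Z\le1$ such that
\[
\G\y_1\cdots\y_d\le b\Big(\sum_j\|\y_j\|_1-\frac12\Delta(\y_p,\y_q)\Big)+d\rho\,(Z+6\gamma^{-3/2})
\]
for all $p\ne q$ and all $\y_1,\ldots,\y_d\in(h\mathbb Z)^n$ with $\|\y_j\|\le1$ and $\|\y_j\|_1\le\rho$.
\end{lemma}
\begin{proof}
We first split the rank-1 tensor into layers. For $\mathbf i=(i_1,\ldots,i_d)$, let $\mu(\mathbf i)=\min_j|\y_j(i_j)|$. For each integer $r\ge1$, define
\[
\Y_r(\mathbf i)=\begin{cases}\prod_j\y_j(i_j)/\mu(\mathbf i),&\mu(\mathbf i)\ge rh,\\0,&\text{otherwise,}\end{cases}
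\qquad k_r=\#\{(j,i):|\y_j(i)|\ge rh\}.
\]
With $M=d\rho/h=d\rho^2/\gamma^2$, we have
\begin{equation}\label{eq:layers}
\y_1\circ\cdots\circ\y_d=h\sum_r\Y_r,\qquad h\sum_rk_r=\sum_j\|\y_j\|_1\le hM,\qquad k_r\le\frac d{(rh)^2}.
\end{equation}
On the support of $\Y_r$ we have $\Y_r(\mathbf i)^2\le\sum_j\prod_{l\ne j}\y_l(i_l)^2$. Summing over this support and using $\|\y_l\|\le1$ gives
\begin{equation}\label{eq:layernorm}
\|\Y_r\|_F^2\le k_r .
\end{equation}
Next, $h\sum_r\|\Y_r\|_F^2=\sum_{\mu(\mathbf i)>0}\prod_j\y_j(i_j)^2/\mu(\mathbf i)$, and
\[
\frac1{\mu(\mathbf i)}\le\frac1{\min\{|\y_p(i_p)|,|\y_q(i_q)|\}}+\sum_{j\ne p,q}\frac1{|\y_j(i_j)|}.
\]
In each term, sum over the indices absent from the denominator, using $\|\y_l\|\le1$. Then apply $1/\min\{a,a'\}=1/a+1/a'-1/\max\{a,a'\}$ to the first term. The result is
\begin{equation}\label{eq:deficit}
h\sum_r\|\Y_r\|_F^2\le\sum_j\|\y_j\|_1-\Delta(\y_p,\y_q).
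\end{equation}

We now count the layers. For $1\le k\le M$, let $\mathcal F_k$ be the family of all layers $\Y_r$ with $k_r=k$, over all $r$ and all admissible tuples. Such a layer is determined by the positions, signs and moduli of $k$ entries. The moduli divided by $h$ are positive integers with sum at most $M$. Hence
\[
|\mathcal F_k|\le\binom{dn}k2^k\binom{\lfloor M\rfloor}k\le\Big(\frac{2e^2dnM}{k^2}\Big)^k=e^{k(\Lambda_k-1)},
\qquad\Lambda_k:=\frac{b^2}2+2\ln\frac Mk .
\]
Let $Z$ be the least nonnegative number such that $\ip{\G}{\Y}\le\|\Y\|_F(\sqrt{2k\Lambda_k}+Z)$ for all $k$ and all $\Y\in\mathcal F_k$. A union bound gives $\Pr(Z>u)\le\sum_{k\ge1}e^{-k-u^2/2}$ for $u\ge0$. So $\E Z\le\sqrt{\pi/2}/(e-1)<1$.

Since $\ln u\le\sqrt u$, we have $\sqrt{2\Lambda_k}\le b+2(M/k)^{1/4}$. Together with \eqref{eq:layernorm} and $2\sqrt{k_r}\|\Y_r\|_F\le k_r+\|\Y_r\|_F^2$, this gives
\[
\ip{\G}{\Y_r}\le\frac b2\big(k_r+\|\Y_r\|_F^2\big)+Zk_r+2M^{1/4}k_r^{3/4},
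\]
which also holds when $k_r=0$. Multiply by $h$ and sum over $r$. The first two terms are bounded by \eqref{eq:layers} and \eqref{eq:deficit}. By \eqref{eq:layers}, the third contributes at most
\[
2M^{1/4}d^{3/4}h^{-1/2}\sum_{r\ge1}r^{-3/2}\le6d\rho\,\gamma^{-3/2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:upper}
For every $d\ge2$ and $0<\delta<1$ there is $t_0(d,\delta)$ such that, for all $t\ge t_0$ and all tensor sizes,
\[
\E\,v(\G,t)\le(1+3d\delta)f(t)+\sqrt{2\ln(2d+1)} .
\]
\end{theorem}
\begin{proof}
Write $f=f(t)$, $s=tf$ and $\rho=(d+1)s$. Fix the constants
\[
\lambda=2\ln\frac2\delta,\qquad B=\frac\lambda\delta,\qquad c=\frac{\delta^4}{64B},\qquad\gamma=\frac c{d^2(d+1)}\le\frac\delta2 .
\]
By \eqref{eq:asym}, for large $t$ we have $f(t-1/t)\le2f$ and $f(t+\lambda/t)\le\delta f$. Since $\rho^2/n=(d+1)^2t^2\psi(t)$, Lemma \ref{lem:grid} also applies for large $t$, with $b^2=t^2+O(\ln t)$ and hence $|b-t|\le1$. None of these conditions involves $n$.

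\emph{Step 1: three kinds of factors.} For a unit vector $\x$, let $\x^\flat$ keep the entries of modulus at most $B/s$, and let $\x^\sharp=\x-\x^\flat$. Call $\x$ \emph{heavy} if $\|\x\|_1>\rho$. Otherwise call it \emph{peaked} if $\|\x^\flat\|\le\delta$, and \emph{spread} if $\|\x^\flat\|>\delta$. Empty classes are ignored below.

For heavy $\x$, \eqref{eq:soft} gives $\ip{\g}{\x}-t\|\x\|_1\le\|S(\g,t-1/t)\|-\rho/t$. Therefore
\[
w(\text{heavy})\le2f-(d+1)f=-(d-1)f .
\]
For peaked $\x$, apply \eqref{eq:soft} to $\x^\flat$ at level $t$ and to $\x^\sharp$ at level $t+\lambda/t$. As $\|\x^\sharp\|_1\le s/B$,
\[
\ip{\g}{\x}-t\|\x\|_1\le\delta\|S(\g,t)\|+\|S(\g,t+\lambda/t)\|+\frac{\lambda s}{tB}.
\]
Therefore $w(\text{peaked})\le3\delta f$.

Let $H_j$ be the set of feasible points whose $j$-th factor is heavy. Let $P_j$ be the set of those whose factors other than the $j$-th are all peaked. Lemma \ref{lem:comp} gives
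\begin{equation}\label{eq:easy}
\E\sup_{H_j}F\le0,\qquad\E\sup_{P_j}F\le(1+3d\delta)f .
\end{equation}
Let $R$ be the set of the remaining feasible points. Each of them has no heavy factor and at least two spread factors.

\emph{Step 2: rounding.} Take $\x\in R$, with $\x_p$ and $\x_q$ spread and $p\ne q$. Round each entry of $\x_j$ toward zero to a multiple of $h=\gamma^2/\rho$. Call the result $\y_j$, and put $\z_j=\x_j-\y_j$. Then $\|\x_j\|_1=\|\y_j\|_1+\|\z_j\|_1$ and $\|\z_j\|^2\le h\rho=\gamma^2$. Applying \eqref{eq:ball} to $(\y_1,\ldots,\y_{j-1},\z_j/\gamma,\x_{j+1},\ldots,\x_d)$ gives
\[
\G\y_1\cdots\y_{j-1}\z_j\x_{j+1}\cdots\x_d\le t\|\z_j\|_1+\gamma\big(v(\G,t)_++dt\rho\big).
\]
The left-hand sides sum to $\G\x_1\cdots\x_d-\G\y_1\cdots\y_d$. Since $d^2\gamma\rho=cs$,
\begin{equation}\label{eq:round}
F(\x)\le F(\y)+d\gamma\,v(\G,t)_++cts .
\end{equation}

\emph{Step 3: the loss from two spread factors.} On the support of $\x_p^\flat$, the vector $\y_p$ has norm at least $\delta-\gamma\ge\delta/2$ and entries of modulus at most $B/s$. The same holds for $q$. Thus $\Delta(\y_p,\y_q)\ge(\delta/2)^4s/B=4cs$. Lemma \ref{lem:grid} and $|b-t|\le1$ now give
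\[
F(\y)\le-2c(t-1)s+d\rho\,(1+Z+6\gamma^{-3/2}).
\]
This bound is uniform over $R$. Insert it in \eqref{eq:round} and take expectations, using $\E Z\le1$ and $\E\,v(\G,t)_+\le ds/t$. For $t\ge1$ we obtain
\[
\E\sup_RF\le s\,(-ct+C_{d,\delta}),
\]
where $C_{d,\delta}$ depends only on $d$ and $\delta$. This is negative for large $t$.

The $2d+1$ sets $H_j,P_j,R$ cover the feasible set. The supremum of $F$ over each is 1-Lipschitz in $\G$. The theorem follows from \eqref{eq:conc} and \eqref{eq:easy}.
\end{proof}

\subsection{The worst-case value and the critical parameter}

To pass from $\G$ to a tensor with $\sigma=1$, put $D=n_1\cdots n_d$ and note that
\begin{equation}\label{eq:normal}
\E\big|\|\G\|_F-\sqrt D\big|\le\E\big|\|\G\|_F^2-D\big|/\sqrt D\le\sqrt2 .
\end{equation}

\begin{theorem}\label{th:main}
Fix $d\ge2$. Let the tensor size and $t\ge0$ vary so that
\begin{equation}\label{eq:range}
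n_2/(t+2)^4\to\infty\quad\text{and}\quad f(t)/(t+2)^3\to\infty .
\end{equation}
Then $(1-o(1))f(t)\le V(t)\le(d+o(1))f(t)$. If also $t\to\infty$, then
\[
V(t)=(1+o(1))f(t),
\]
that is, \eqref{eq:main} holds.

For $n\times\cdots\times n$ tensors with $n\to\infty$, condition \eqref{eq:range} holds whenever $t^2\le2\ln n-10\ln\ln n$. In this range, if $d\ge3$, Algorithm V3 with $\varepsilon=(\ln n)^{-1/4}$ reaches the value $(1-o(1))\sigma f(t)$ in expected time $O(n^d)$.
\end{theorem}
\begin{proof}
By \eqref{eq:range}, we can let $\varepsilon\to0$ so slowly that $m\le n_2$ and $t\sqrt m=o(f(t))$. Theorem \ref{th:lower} then gives the lower bound.

The function $v(\cdot,t)$ is 1-Lipschitz, and the distance from $\G$ to $\G/\sigma(\G)$ is $|\|\G\|_F-\sqrt D|$. By \eqref{eq:normal}, $V(t)\le\E\,v(\G,t)+\sqrt2$. Since $f(t)\to\infty$, the two upper bounds follow from Lemma \ref{lem:comp} and from Theorem \ref{th:upper} with $\delta$ arbitrarily small.

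The ratio $f(t)/(t+2)^3$ decreases in $t$. By \eqref{eq:asym}, it has order $(\ln n)^{1/4}$ at $t^2=2\ln n-10\ln\ln n$. This proves \eqref{eq:range} in the stated range. There $t\sqrt m/f(t)=O((\ln n)^{-1/8})$ and $m=O(\ln^3n)$, so Theorem \ref{th:lower} gives the last claim.
\end{proof}

\begin{theorem}\label{th:threshold}
Fix $d\ge2$. If $n$ is sufficiently large and $n_2\ge17\ln^2n$, then
\[
2\ln n-9\ln\ln n-10\le\tau^2\le2\ln n-\ln\ln n+O(1).
\]
\end{theorem}
\begin{proof}
Take $t^2=2\ln n-9\ln\ln n-10$ and $\varepsilon=1/4$. Then $m=(16+o(1))\ln^2n\le n_2$ and $t(\sqrt m+d-2)=(2+o(1))t^3$. By \eqref{eq:asym}, $f(t)^2/t^6\to e^5/(8\sqrt\pi)>8$. Theorem \ref{th:lower} gives $V(t)>0$, so $\tau>t$.

Unit vectors satisfy $\sum_j\|\x_j\|_1\ge d$. Hence, for every $t\ge0$,
\[
\tau\,\sigma(\G)\le\omega^*(\G)\le t+v(\G,t)_+/d .
\]
Take expectations. By \eqref{eq:normal} and Lemma \ref{lem:comp}, $\tau(1-\sqrt{2/n})\le t+f(t)$. At $t^2=2\ln n-\ln\ln n$, \eqref{eq:asym} gives $f(t)=O(1/t)$, and the upper bound follows.
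\end{proof}

\begin{remark}
The estimates of $V$ in Theorem \ref{th:main} also hold for unequal parameters $t=t_1\le t_j\le Ct$, with $C$ fixed. Raising a parameter can only lower the optimum, and the penalty paid by V3 in modes $2,\ldots,d$ remains $o(f(t))$.
\end{remark}

\section{Worst-Case Examples for Algorithms V1 and V2}\label{sec:ex}

In this section $d\ge3$, all $n_j=n\ge3$, and $0\le\omega_j<1/\sqrt n$. Both algorithms of \cite{my} start from the $n\times n^{d-1}$ unfolding $A_1$. For $j=1,\ldots,d-1$, they extract a unit vector $\x_j^*$ from $A_j$, set $\x_j=N(\x_j^*,\omega_j)$, and reshape $A_j^\top\x_j$ into a matrix $A_{j+1}$ with $n$ rows. In V1, $\x_j^*$ is a leading left singular vector. In V2, $\x_j^*=A_j\y/\|A_j\y\|$, where $\y^\top$ is a longest row of $A_j$. The last factor is $\x_d=N(A_d/\|A_d\|,\omega_d)$, and the fit equals $\ip{A_d}{\x_d}$. Put
\[
\alpha_j=\sqrt{1-(n-1)\omega_j^2},\qquad\beta_j=\min\Big\{\frac1{\sqrt n},\frac{\alpha_j}{\sqrt{n-1}}\Big\}.
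\]

\begin{lemma}\label{lem:angle}
If $\|\x\|=1$ and $\uu=N(\x,\omega_j)$, then $\ip{\x}{\uu}\ge\max\{\alpha_j,\|\x\|_\infty\}$.
\end{lemma}
\begin{proof}
Let $\nu=\|S(\x,\omega_j)\|\ge\|\x\|_\infty-\omega_j>0$. Since $\|\uu\|_1\ge1$, we have $\ip{\x}{\uu}=\nu+\omega_j\|\uu\|_1\ge\|\x\|_\infty$. Squaring and summing the inequalities $|\x(i)|\le\nu|\uu(i)|+\omega_j$ gives
\[
1\le\ip{\x}{\uu}^2+\omega_j^2(n-\|\uu\|_1^2)\le\ip{\x}{\uu}^2+(n-1)\omega_j^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:exact}
Under the assumptions of this section, with infima over nonzero $\A$,
\begin{align*}
\text{for V1:}\quad&\inf\frac{\A\x_1\cdots\x_d}{\lambda_{\max}(A_1)}=\inf\frac{\A\x_1\cdots\x_d}{\|\A\|_2}=\alpha_1\alpha_d\prod_{j=2}^{d-1}\beta_j,\\
\text{for V2:}\quad&\inf\frac{\A\x_1\cdots\x_d}{\|\A\|_F}=\frac{\alpha_d}{n^{(d-1)/2}} .
\end{align*}
\end{theorem}
\begin{proof}
\emph{Lower bounds.} For both algorithms, $\|A_{j+1}\|_F=\|A_j^\top\x_j\|$, and the fit is at least $\alpha_d\|A_d\|$ by Lemma \ref{lem:angle}. For V2, the same lemma gives
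\[
\|A_j^\top\x_j\|\ge\frac{\ip{\x_j}{A_j\y}}{\|\y\|}\ge\frac{\|A_j\y\|_\infty}{\|\y\|}\ge\|\y\|\ge\frac{\|A_j\|_F}{\sqrt n},
\]
and we multiply over $j\le d-1$.

For V1, write $\x_j=a\x_j^*+\sqrt{1-a^2}\,\z$, where $a\ge\alpha_j$ and $\z\perp\x_j^*$ is a unit vector. Let $L=\lambda_{\max}(A_j)^2$ and $\mu=\|A_j^\top\z\|^2\le L$. Extending $\z$ to an orthonormal basis shows that $\|A_j\|_F^2\le(n-1)L+\mu$. Therefore
\[
\|A_j^\top\x_j\|^2=a^2(L-\mu)+\mu\ge\beta_j^2\big((n-1)(L-\mu)+n\mu\big)\ge\beta_j^2\|A_j\|_F^2 .
\]
Use this for $2\le j\le d-1$. For $j=1$, the equality gives $\|A_1^\top\x_1\|\ge\alpha_1\lambda_{\max}(A_1)$. Finally, $\lambda_{\max}(A_1)\ge\|\A\|_2$.

\emph{Examples.} The unit vector $\mathbf p_j=(\alpha_j,\omega_j,\ldots,\omega_j)^\top$ has $N(\mathbf p_j,\omega_j)=\e_1$, because $\alpha_j>\omega_j$. Let $\z_3,\ldots,\z_n$ be orthonormal and orthogonal to $\e_1$ and $\e$, hence to every $\mathbf p_j$. Fix $0<\kappa<1$.

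We build tensors $\mathcal B_j$ of unit Frobenius norm on the modes $j,\ldots,d$. Start from $\mathcal B_d=\mathbf p_d$, on which the last step returns the fit $\alpha_d$. Given $\mathcal B_{j+1}$, extend it to an orthonormal system $\mathcal B_{j+1},\mathcal C_2,\ldots,\mathcal C_n$; this is possible since $n^{d-j}\ge n$. Let $\mathcal B_j$ be the normalization of one of
\[
\text{(I)}\ \ \e_1\circ\mathcal B_{j+1}+\kappa\sum_{i=2}^n\e_i\circ\mathcal C_i,\qquad
\text{(II)}\ \ \mathbf p_j\circ\mathcal B_{j+1}+\kappa\sum_{i=3}^n\z_i\circ\mathcal C_i .
\]
Each expression is an SVD of the unfolding, with a simple largest singular value. On (I), both algorithms choose $\x_j=\pm\e_1$ and pass on $\pm\mathcal B_{j+1}/\sqrt{1+(n-1)\kappa^2}$. On (II), V1 chooses $\x_j=\pm\e_1$ and passes on $\pm\alpha_j\mathcal B_{j+1}/\sqrt{1+(n-2)\kappa^2}$. The signs do not affect the final fit.

For V2, use (I) at every level, take $\A=\mathcal B_1$, and let $\kappa\to1$.

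For V1, at each level $2\le j\le d-1$ use the type whose factor tends to $\beta_j$ as $\kappa\to1$. Choose a unit vector $\uu$ such that the rank-1 tensor $\mathcal R=\e_1\circ\cdots\circ\e_1\circ\uu$ of order $d-1$ is orthogonal to $\mathcal B_2$. Put
\[
\A=\mathbf p_1\circ\mathcal B_2+\kappa\,\z_3\circ\mathcal R .
\]
Then $\kappa\le\|\A\|_2\le\lambda_{\max}(A_1)=1$, and the first step passes on $\pm\alpha_1\mathcal B_2$. Let $\kappa\to1$.
\end{proof}

\begin{remark}
In \cite{my} the parameters are chosen just below $1/\sqrt n$. As all $\omega_j\uparrow1/\sqrt n$, the ratios have the following limits.
\begin{center}
\begin{tabular}{lcc}
\hline
&bound \eqref{eq:old}&exact ratio\\
\hline
V1&$n^{-d/2}\,n^{-(d-2)/2}$&$n^{-d/2}(n-1)^{-(d-2)/2}$\\
V2&$n^{-d/2}\,n^{-(d-1)/2}$&$n^{-d/2}$\\
\hline
\end{tabular}
\end{center}
In this limit, for fixed $d$, the bound for V1 can be improved only by a factor $1+O(1/n)$. The bound for V2 improves by the factor $n^{(d-1)/2}$. Since $\|\A\|_F\ge\|\A\|_2$, this reverses the ranking suggested by \eqref{eq:old}.
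\end{remark}

\begin{remark}
Neither algorithm has the guarantee of Theorem \ref{th:lower}. Let all $\omega_j=\omega\in(0,1/\sqrt n)$ and $t>1$. Use (I) at every level, starting from $\mathcal B_d=\e/\sqrt n$, and scale $\mathcal B_1$ so that $\sigma=\omega/t$. Both algorithms return $\x_d=\pm\e/\sqrt n$, so the penalty exceeds $t\sigma\sqrt n$. The fit tends to $\sigma\sqrt n$ as $\kappa\to1$. Their objective value is therefore negative for $\kappa$ near $1$, while V3 returns a value of order at least $\sigma\sqrt n$ for fixed $t$ and large $n$.
\end{remark}

\section{Conclusions}\label{sec:con}

For $n\times\cdots\times n$ tensors of fixed order $d\ge3$, we found the worst-case value \eqref{eq:main} of the regularized problem when $t\to\infty$ and $t^2\le2\ln n-10\ln\ln n$. In this range, Gaussian tensors are asymptotically extremal, and an expected linear-time algorithm asymptotically attains the best Frobenius norm guarantee. We also located the critical parameter at $(1+o(1))\sigma\sqrt{2\ln n}$ and computed the exact ratios of V1 and V2 for $\omega_j<1/\sqrt n$. Two constants remain open. One is the coefficient of $\ln\ln n$ in Theorem \ref{th:threshold}. The other is the leading constant of $V(t)$ for bounded $t$, which at $t=0$ is that of the best rank-1 approximation ratio.

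\end{document}
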